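\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\it Proof:} }{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Bennett and Cram\'er bounds with the exact variance for
Hoeffding's statistic of the interchange process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\pi$ be any product of independent lazy transpositions, or the
interchange process on any finite weighted graph at any time. Let
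$Y=\sum_{i=1}^n a_{i\pi(i)}$ have mean $\mu$ and variance $\sigma^2$,
where entries in a common row of $(a_{ij})$ differ by at most $c$. We
prove Bennett's inequality for $Y$ with the exact variance. In particular
\[
\Prob(Y-\mu\ge t)\le \exp\left(-\frac{t^2}{2(\sigma^2+Cct)}\right)
\quad\mbox{for $t\ge 0$,}
\]
with $C$ absolute. We also prove a Berry--Esseen bound of order
$c/\sigma$, and Cram\'er's two-sided tail estimate for $t$ up to order
$\sigma^2/c$. The bounds depend on the size, the graph and the time only
through $\mu$ and $\sigma$. Zero bias couplings bounded by a constant
multiple of $c$, which give such results for uniform $\pi$, are shown not
to exist in this generality.
\end{abstract}

\section{Introduction}
For a real array $(a_{ij})_{1\le i,j\le n}$ and a random permutation
$\pi\in S_n$, Hoeffding's statistic \cite{hoe} is
\begin{equation}\label{Y}
Y=\sum_{i=1}^n a_{i\pi(i)}.
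\end{equation}
When $\pi$ is uniform, $Y$ behaves much like a sum of independent
variables. Bolthausen \cite{bol} proved a Berry--Esseen bound, and
Chatterjee \cite{cha} a tail bound in terms of the mean. Goldstein and
I\c{s}lak \cite{gi} showed that a bounded zero bias coupling implies
Bernstein's inequality with the exact variance, as well as tails of order
$\exp(-\mathrm{const}\cdot t\log t)$. They applied this to uniform $\pi$
and to certain distributions constant on cycle type. The same couplings
give Cram\'er type moderate deviations \cite{cfs}. Further Bernstein and
Bennett inequalities for uniform $\pi$ are in \cite{alb,pol}.

These arguments use the symmetry of the law of $\pi$, which is absent when
$\pi$ comes from a shuffle that has not yet mixed. The basic example is
the interchange process, in which labelled particles on a graph are swapped
across edges at Poisson times. If the particles are divided into just two
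kinds, one obtains the symmetric exclusion process, which is strongly
Rayleigh by the theorem of Borcea, Br\"and\'en and Liggett \cite{bbl}. It
follows that for $a_{ij}=\one(i\in U,\,j\in V)$ the statistic $Y$ has the
law of a sum of independent Bernoulli variables, on every graph and at
every time; see Liggett \cite{lig}, and \cite{pp} for concentration of
Lipschitz functions of the occupation variables. That theory concerns a
single random subset and does not apply to general arrays.

We show that the classical bounds for independent sums nevertheless hold
for every array, with $\Var(Y)$ itself as the variance parameter. We know
of no earlier result of this kind for general arrays on general graphs.
Theorem \ref{main} is stated in Section \ref{sec:main}. Section
\ref{sec:app} gives applications and shows that the coupling hypothesis of
\cite{gi} can fail here. The proof occupies Section \ref{sec:proof}.

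\section{Main Result}\label{sec:main}
Fix pairs of sites $x_k\ne y_k$ in $\{1,\dots,n\}$ and numbers
$p_k\in[0,1]$, for $k=1,\dots,m$. Let the coins $\epsilon_k$ be independent
Bernoulli$(p_k)$ variables and set
\begin{equation}\label{prod}
\pi=\tau_m\cdots\tau_1,\qquad \tau_k=(x_k\ y_k)^{\epsilon_k}.
\end{equation}
A \emph{swap permutation} is a random element of $S_n$ whose law is of this
form, or is a limit of such laws. Let $\Phi$ be the standard normal
distribution function.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\pi$ be
a swap permutation, let $Y$ in \eqref{Y} have mean $\mu$ and variance
$\sigma^2>0$, and put
\[
c=\max_{i,j,l}|a_{ij}-a_{il}|,\qquad \bar c=Cc .
\]

(a). For all $s\ge0$,
\begin{equation}\label{mgf}
\log\E e^{s(Y-\mu)}\le\frac{\sigma^2}{\bar c^{\,2}}
\left(e^{\bar cs}-1-\bar cs\right).
\end{equation}
Consequently, with $H(u)=(1+u)\log(1+u)-u$, for all $t\ge0$,
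\begin{equation}\label{bennett}
\Prob(Y-\mu\ge t)\le
\exp\left(-\frac{\sigma^2}{\bar c^{\,2}}
H\Big(\frac{\bar ct}{\sigma^2}\Big)\right)
\le\exp\left(-\frac{t^2}{2(\sigma^2+\bar ct/3)}\right).
\end{equation}

(b). We have
\begin{equation}\label{be}
\sup_{x}\left|\Prob(Y-\mu\le x\sigma)-\Phi(x)\right|\le\bar c/\sigma,
\end{equation}
and whenever $x\ge0$ and $1+x\le\sigma/\bar c$,
\begin{equation}\label{cramer}
\left|\log\frac{\Prob(Y-\mu\ge x\sigma)}{1-\Phi(x)}\right|
\le\frac{\bar c\,(1+x)^3}{\sigma}.
\end{equation}
\end{theorem}

Negating the array gives the same bounds for the left tail. By
\eqref{cramer}, the tail is asymptotic to the normal one when
$1+x=o((\sigma/c)^{1/3})$, so the coefficient of $\sigma^2$ in
\eqref{bennett} cannot be lowered. Disjoint pairs $\{x_k,y_k\}$ produce
every binomial law, so the orders in \eqref{be} and \eqref{cramer}, and the
order $t\log t$ in \eqref{bennett}, are optimal too. The value of $C$ given
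by our proof is large, and for uniform $\pi$ the explicit constants in
\cite{gi} are better.

\begin{remark}
Each coin is seen by only two particles. The arguments of Finner \cite{fin}
and Carlen, Lieb and Loss \cite{cll} therefore adapt to give Bernstein's
inequality with $2\sum_i\Var(a_{i\pi(i)})$ in place of $\sigma^2$; compare
\cite{ebe,glss}. This quantity can exceed $\sigma^2$ by an arbitrary factor,
because the summands can cancel. We first remove the cancellation, which
gives a constant multiple of $\sigma^2$. We then reach the exact variance by
studying exponential tilts of the law of $\pi$.
\end{remark}

\section{Hoeffding's statistic before mixing}\label{sec:app}
\subsection{The interchange process and other shuffles}
Place particle $i$ at vertex $i$ of a finite graph, and exchange the
particles at $x$ and $y$ at rate $r_{xy}\ge0$, independently over unordered
pairs. Let $\pi_t(i)$ be the position of particle $i$ at time $t$.

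\begin{corollary}
Theorem \ref{main} holds for $\pi=\pi_t$, for all rates and all $t\ge0$.
Along any sequence of graphs, times and integer arrays with $c$ bounded,
$(Y-\mu)/\sigma$ is asymptotically standard normal if and only if
$\sigma\to\infty$.
\end{corollary}

\begin{proof}
Running the single edge $xy$ for time $u$ applies $(x\ y)$ with probability
$(1-e^{-2r_{xy}u})/2$. By the Lie--Trotter formula, $\pi_t$ is a swap
permutation. Sufficiency in the second claim follows from \eqref{be}.
Necessity holds because $(Y-\mu)/\sigma$ lives on a lattice of span
$1/\sigma$.
\end{proof}

This covers the number of fixed points of $\pi_t$. It also covers every sum
of single site observables in a symmetric exclusion process with any number
of species and a deterministic start: take $a_{ij}$ to be the observable at
site $j$, evaluated at the species of particle $i$. On the complete graph
with equal rates, the law of $\pi_t$ is constant on cycle type and tends to
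the uniform law.

Fixed permutations and uniform shuffles of fixed subsets are swap
permutations, and the class is closed under independent products. So Theorem
\ref{main} also applies to any sequence of block shuffles, to any number of
rounds of the Thorp shuffle, and to any network of independent random
switches. We make no claim about the uniform law on a single conjugacy class.

\subsection{Bounded zero bias couplings need not exist}
The zero bias law of a mean zero variable $W$ is defined by
$\E[Wf(W)]=\Var(W)\E f'(W^*)$ for Lipschitz $f$. The right tail bounds of
\cite{gi} assume a coupling in which $W^*-W$ is bounded above.

\begin{proposition}\label{nocoupling}
For every positive integer $D$ there is a swap permutation whose number $Y$
of fixed points, for which $c=1$, admits no coupling with
$(Y-\mu)^*\le Y-\mu+D$.
\end{proposition}

\begin{proof}
For infinitely many $d$ there are bipartite $d$-regular graphs of arbitrarily
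large girth whose second largest eigenvalue is at most $2\sqrt d$ \cite{lps}.
Take $d$ large, and such a graph with girth above $d$ and with $n$ large.
Split the edges into $d$ perfect matchings, and use each edge once in
\eqref{prod}, one matching after another, with $p_k=1/2$. A particle crosses
at most $d$ edges, all distinct, so it cannot leave and return. Thus $Y$
counts the vertices all of whose edges have $\epsilon_k=0$. Hence
$\mu=n2^{-d}$, and $\sigma^2\le2\mu$ by Lemma \ref{basic}(iii) below.

If the coupling exists, then for integers $x\ge n/2$,
\[
\frac n4\Prob(Y>x)\le\E[(Y-\mu)(Y-x)_+]
=\sigma^2\Prob((Y-\mu)^*>x-\mu)\le\sigma^2\Prob(Y>x-D).
\]
Let $\ell$ be a multiple of $D$ in $[n/(2\sqrt d),n/\sqrt d]$. Iterating from
$x=n-1$ gives
\[
\Prob(Y\ge n-\ell)\ge2^{(d-3)\ell/D}\,\Prob(Y=n).
\]
By the eigenvalue bound, any $\ell$ vertices span at most
$(d\ell/n+2\sqrt d)\ell/2\le2\sqrt d\,\ell$ edges, so
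\[
\Prob(Y\ge n-\ell)\le\binom n\ell2^{2\sqrt d\,\ell}\,\Prob(Y=n).
\]
Therefore $(d-3)/D\le\log_2(2e\sqrt d)+2\sqrt d$, which is false for large $d$.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}
By shifting rows and scaling we take $a_{ij}\in[0,1]$ and $c=1$. Since $S_n$
is finite, the bounds pass to limits of laws after enlarging $C$, so we assume
\eqref{prod}. From here on $C$ and the constants in $O(\cdot)$ are absolute,
$C_q$ depends only on $q$, and all may change from line to line.

\subsection{Particle paths}
We call the model \eqref{prod} a \emph{network}. Put
$\pi_k=\tau_k\cdots\tau_1$, let $\omega_i=(\pi_k(i))_{0\le k\le m}$ be the
path of particle $i$, and let $\omega_S=(\omega_i)_{i\in S}$. The particles
meeting at step $k$ are
\[
I_k=\pi_{k-1}^{-1}(x_k),\qquad J_k=\pi_{k-1}^{-1}(y_k),\qquad
A_k=\{I_k,J_k\}.
\]
A \emph{path family} is a family $(F_i)_{i\le n}$ in which $F_i$ is a function
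of $\omega_i$.

Let $\E_k$ denote expectation given $\epsilon_1,\dots,\epsilon_k$, put
$v_k=p_k(1-p_k)$, and write
\[
d_kF=\E_kF-\E_{k-1}F=(\epsilon_k-p_k)\partial_kF,
\]
where $\partial_kF$ depends on the first $k-1$ coins and is zero if $v_k=0$.
Set
\[
[F]=\sum_k|d_kF|^2,\qquad \langle F\rangle=\sum_kv_k|\partial_kF|^2,\qquad
\widehat F=\max_k|\E_kF| .
\]
We use the Doob and Burkholder inequalities in the following form
\cite{bur,bur2}. For $1<q<\infty$ and mean zero $F$ with values in a Euclidean
space, the $L^q$ norms of $F$, $\widehat F$ and $[F]^{1/2}$ agree up to factors
$C_q$. Also $\E\langle F\rangle^q\le C_q\E[F]^q$ for $q\ge1$.

\begin{lemma}\label{basic}
(i) If $F$ is a function of $\omega_S$, then $\E_kF$ is a function of these
paths up to time $k$, and $d_kF=0$ when $A_k\cap S=\emptyset$.

(ii) Conditioning on $\omega_S$ gives a network, in which the coins met by $S$
are fixed and the other $p_k$ are unchanged.

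(iii) For a path family, $\Var(\sum_iF_i)\le2\sum_i\Var(F_i)$. If it is real,
then $\E e^{\sum_iF_i}\le\prod_i(\E e^{2F_i})^{1/2}$.

(iv) If $U_{ij}=U_{ji}$ is a function of $(\omega_i,\omega_j)$ and $U_{ii}=0$,
then
\[
\Var\Big(\sum_{i<j}U_{ij}\Big)\le
3\sum_i\E\Big|\sum_jU_{ij}\Big|^2+3\sum_{i<j}\E|U_{ij}|^2 .
\]
\end{lemma}

\begin{proof}
The continuation of a path is determined by its current position and the later
coins, which gives (i). The event that $\omega_S$ takes a given value
prescribes exactly the coins along those paths, which gives (ii). For (iii), at
most two of the $d_kF_i$ are nonzero. Likewise only two factors of
$\prod_i(\E_ke^{2F_i})^{1/2}$ change at step $k$, so this product is a
supermartingale by Cauchy--Schwarz. For (iv), on $\{A_k=\{i,j\}\}$ the $k$th
difference of the sum is $d_k\sum_lU_{il}+d_k\sum_lU_{jl}-d_kU_{ij}$. Square,
and sum over $k$ and the pairs.
\end{proof}

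\subsection{Removing the cancellation}
Define
\[
h_i^k(x)=\E\,a_{i,\tau_m\cdots\tau_{k+1}(x)},\quad
\phi_k(i)=h_i^k(y_k)-h_i^k(x_k),\quad
\theta_k=\tfrac12\E\big(\phi_k(I_k)+\phi_k(J_k)\big).
\]
Then $|\phi_k|,|\theta_k|\le1$. With $\chi_k(i)=\one(I_k=i)-\one(J_k=i)$,
\begin{equation}\label{diff}
d_ka_{i\pi(i)}=(\epsilon_k-p_k)\chi_k(i)\phi_k(i),\qquad
\sigma^2=\sum_kv_k\E\big(\phi_k(I_k)-\phi_k(J_k)\big)^2 .
\end{equation}

For any fixed real $\phi$, the variables $\phi(\pi_k^{-1}(x))$ at distinct
sites $x$ have nonpositive covariances. This is a form of the classical
correlation inequality for symmetric exclusion \cite[Chapter VIII]{ips}, and it
follows by induction on $k$. Step $k$ replaces the covariance between one of
$x_k,y_k$ and a third site by a convex combination of earlier covariances. At
the pair $x_k,y_k$ it preserves the product of the two variables and the sum of
their means, and does not increase the distance between the means.

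In particular $\phi_k(I_k)-\theta_k$ and $\phi_k(J_k)-\theta_k$ have nonpositive
covariance and opposite means, so their product has nonpositive expectation. By
\eqref{diff},
\begin{equation}\label{ei}
\sum_ie_i\le\sigma^2,\quad\mbox{where}\quad
e_i=\sum_kv_k\Prob(i\in A_k)(\phi_k(i)-\theta_k)^2 .
\end{equation}
Subtracting $\theta_k$ from $\phi_k$ does not change $Y-\mu$, but it may give
some particles heavy tails. The next lemma repairs this by a stopping time
construction.

\begin{lemma}\label{decomp}
There is a real mean zero path family $\xi$ with $\sum_i\xi_i=Y-\mu$ and
\[
\sum_i\E\xi_i^2\le9\sigma^2,\qquad |d_k\xi_i|\le2,\qquad
\E_k(\xi_i-\E_k\xi_i)^2\le3 .
\]
\end{lemma}

\begin{proof}
We define $\theta_k'$ and $V_k$ backwards from $V_m=0$. Call step $k$
\emph{erased} if $\E V_k(\tau_kx)\ge1$ for some $x\in\{x_k,y_k\}$. Let
$\theta_k'=0$ for erased steps and $\theta_k'=\theta_k$ otherwise, and put
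\[
V_{k-1}(x)=\E V_k(\tau_kx)+v_k\theta_k'^2\,\one(x\in\{x_k,y_k\}).
\]
By induction $V_k\le5/4$ and
$V_k(\pi_k(i))=\E_k\sum_{l>k}v_l\theta_l'^2\one(i\in A_l)$. Set
\[
\xi_i=\sum_k(\epsilon_k-p_k)\chi_k(i)(\phi_k(i)-\theta_k').
\]
This is a path family with differences bounded by $2$. It sums to $Y-\mu$
because $\sum_i\chi_k(i)=0$. As $a_{i\pi(i)}\in[0,1]$, the conditional standard
deviation of $\xi_i$ at any time is at most $1/2+\sqrt{5/4}<\sqrt3$.

Let $t_i$ be the first $k\ge0$ with $V_k(\pi_k(i))\ge1$, or $\infty$ if there is
none. Then
\[
M_i:=\E\sum_{k>t_i}v_k\theta_k^2\one(i\in A_k)\ge\Prob(t_i<\infty).
\]
On the other hand, by \eqref{diff} and optional stopping,
\[
\E\sum_{k>t_i}v_k\phi_k(i)^2\one(i\in A_k)\le\tfrac14\Prob(t_i<\infty)
\le M_i/4.
\]
Minkowski's inequality gives $\sqrt{M_i}\le\sqrt{e_i}+\sqrt{M_i}/2$, that is,
$M_i\le4e_i$. If step $k$ is erased, then some $i\in A_k$ has $t_i<k$. Hence
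$\sum_{k\ \rm erased}v_k\theta_k^2\le\sum_iM_i\le4\sigma^2$, and by the
definition of $\theta_k$,
\[
\sum_i\E\xi_i^2=\sum_ie_i+2\sum_{k\ \rm erased}v_k\theta_k^2\le9\sigma^2 .
\]
\end{proof}

For large $s$ we need a multiplicative version of the same subtraction.

\begin{lemma}\label{crude}
For all $s\ge0$, $\ \log\E e^{s(Y-\mu)}\le2s^2\sigma^2e^{16s}$.
\end{lemma}

\begin{proof}
When discussing step $k$, write $x,y,p,I,J,\phi,\theta$ without the subscript.
Put $G_i^m(j)=e^{2sa_{ij}}$. Working backwards, with numbers $r_k>0$ chosen
below, let $G_i^{k-1}=G_i^k$ off $\{x,y\}$ and
\[
G_i^{k-1}(x)=(1-p)G_i^k(x)+pr_kG_i^k(y),\quad
G_i^{k-1}(y)=(1-p)G_i^k(y)+pr_k^{-1}G_i^k(x).
\]
By Cauchy--Schwarz, $\prod_iG_i^k(\pi_k(i))^{1/2}$ is a supermartingale for
every choice of the $r_k$. Define
\[
F_i^k=\big(G_i^ke^{-2sh_i^k}\big)^2,\qquad
\rho_k(j)=\E F^k_{\pi_k^{-1}(j)}(j).
\]
Then $\rho_m=1$ and $(\E e^{s(Y-\mu)})^4\le\prod_j\rho_0(j)$. All the $G_i$ obey
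the same positive linear recursion, so $G_i^k\le e^{2s}G_l^k$, and therefore
$F_i^k\le e^{8s}F_l^k$, for all $i,l$.

Choose $r_k=\sqrt\gamma\,e^{-2s\theta}$ with $\gamma=\E F_J^k(x)/\E F_I^k(y)$,
and let $\Lambda(z)=\E e^{z(\epsilon_k-p)}$. Since
$h_i^{k-1}(x)=h_i^k(x)+p\phi(i)$ and $h_i^{k-1}(y)=h_i^k(y)-p\phi(i)$,
Cauchy--Schwarz gives
\begin{align*}
F_I^{k-1}(x)&\le e^{-4sp\theta}\big\{(1-p)F_I^k(x)+p\gamma F_I^k(y)\big\}
\Lambda\big(4s(\phi(I)-\theta)\big),\\
F_J^{k-1}(y)&\le e^{4sp\theta}\big\{(1-p)F_J^k(y)+p\gamma^{-1}F_J^k(x)\big\}
\Lambda\big(-4s(\phi(J)-\theta)\big).
\end{align*}
By the choice of $\gamma$, the expressions in braces have means exactly
$\rho_k(x)$ and $\rho_k(y)$. Each is at most $e^{8s}$ times its mean. Also
$\Lambda(z)\le1+v_kz^2e^{|z|}/2$, and here $|z|\le8s$. Thus
\[
\log\frac{\rho_{k-1}(x)\rho_{k-1}(y)}{\rho_k(x)\rho_k(y)}
\le8s^2e^{16s}v_k\,\E\big((\phi(I)-\theta)^2+(\phi(J)-\theta)^2\big).
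\]
At all other sites $\rho_{k-1}=\rho_k$. Sum over $k$ and use \eqref{ei}.
\end{proof}

\subsection{Sums over partners}
For $i\in A_k$ let $i_k$ be the other element of $A_k$. For a path family $F$
put
\[
R_i(F)=\sum_{k:\,i\in A_k}|d_kF_{i_k}|^2 .
\]
A particle may meet arbitrarily many partners, but their total contribution has
the following bound.

\begin{lemma}\label{partner}
For $q\ge1$, $\ \sum_i\E R_i(F)^q\le C_q\sum_i\E[F_i]^q$.
\end{lemma}

\begin{proof}
For $q=1$ the two sums are equal, so let $q>1$. Let $R_{ij}^k$ be the part of
$R_i=R_i(F)$ coming from steps after $k$ at which the partner is not $j$. For
nonnegative numbers,
$(\sum_k u_k)^q\le q\sum_ku_k(\sum_{l\ge k}u_l)^{q-1}$. Hence
\[
R_i^q\le C_q\sum_{k}\sum_{j\ne i}\one(A_k=\{i,j\})\,|d_kF_j|^2
\big([F_j]^{q-1}+(R_{ij}^k)^{q-1}\big).
\]
On $\{A_k=\{i,j\}\}$, flipping $\epsilon_k$ exchanges the continuations of paths
$i$ and $j$ and leaves all other paths unchanged. It therefore turns $R_{ij}^k$
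into $R_{ji}^k\le R_j$. If $G'$ denotes a variable $G$ evaluated with
$\epsilon_k$ flipped, then $\E\big((\epsilon_k-p_k)^2G\big)=v_k\E G'$. It
follows that
\[
\sum_i\E R_i^q\le C_q\sum_j\E[F_j]^q
+C_q\sum_j\E\big(\langle F_j\rangle R_j^{q-1}\big).
\]
By Young's inequality the last term is at most
$\frac12\sum_j\E R_j^q+C_q\sum_j\E\langle F_j\rangle^q$, and the claim follows.
\end{proof}

Now let $\zeta$ be any real mean zero path family and $X=\sum_i\zeta_i$. Put
$K_{ii}=0$ and
\[
K_{ij}=\sum_k\one(A_k=\{i,j\})\,d_kX\qquad(i\ne j).
\]
By Lemma \ref{basic}(i), $K_{ij}$ is a function of $(\omega_i,\omega_j)$. Let $b$
be a path family with $b_i\ge[\zeta_i]^{1/2}$. Call a complex path family $w$
\emph{admissible} if $|w_i|\le b_i$ for all $i$, or $|w_i-1|\le b_i$ for all $i$.
Set
\[
\Gamma(w)=\sum_i(1+b_i^2)\Big|\sum_jK_{ij}w_j\Big|^2
+\sum_{i,j}K_{ij}^2(1+b_i^2)(1+b_j^2).
\]

\begin{lemma}\label{rows}
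There is an absolute $N\ge2$ such that
$\E\Gamma(w)\le C\sum_i\E(b_i^2+b_i^N)$ for all admissible $w$.
\end{lemma}

\begin{proof}
Call a family of random variables $(G_i)$ \emph{controlled} if for each $q\ge2$,
\[
\sum_i\E|G_i|^q\le C_q\sum_i\E(b_i^2+b_i^{N_q}),
\]
with $N_q\ge 2$ depending only on $q$. Sums and products of controlled families
are controlled. Put
\[
\nu_i^2=\sum_j[K_{ij}]+\max_k\sum_j(\E_kK_{ij})^2 .
\]
We have $\sum_j[K_{ij}]\le2[\zeta_i]+2R_i(\zeta)$. The left side is the quadratic
variation both of the vector $(K_{ij})_j$ and of $\sum_jK_{ij}$. Lemma
\ref{partner} and Burkholder's inequality thus show that $\nu_i$ and
$\sum_jK_{ij}$ are controlled. By symmetry of $K$, the second sum in $\Gamma(w)$
is at most $\sum_i\nu_i^2(1+b_i^2)^2$, and so obeys the required bound.

Since $\sum_jK_{ij}$ is controlled, in the first sum we may assume
$|w_j|\le b_j$. Then $\widehat w_i$ and $R_i(w)^{1/2}$ are controlled. Let
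$Z_i=\sum_jK_{ij}w_j$. By Lemma \ref{basic}(ii) and (iii),
\[
\Var(Z_i\mid\omega_i)\le2\sum_j\E(K_{ij}^2b_j^2\mid\omega_i),
\]
and this contribution is covered by the second sum in $\Gamma(w)$. It remains to
show that $\E(Z_i\mid\omega_i)$ is controlled.

Let $f$ be a function of $\omega_i$. Telescoping the product of three
martingales gives
\begin{multline*}
\E(K_{ij}fw_j)=\sum_k\E\big(d_kK_{ij}\,d_kf\,\E_kw_j\\
+d_kK_{ij}\,d_kw_j\,\E_{k-1}f+d_kf\,d_kw_j\,\E_{k-1}K_{ij}\big).
\end{multline*}
For $j\ne i$, each term vanishes unless $A_k=\{i,j\}$. Summing over $j$ and using
Cauchy--Schwarz in $k$,
\[
|\E(fZ_i)|\le\E\Big(\big(\widehat f+[f]^{1/2}\big)
\big(Q_i+\nu_iR_i(w)^{1/2}\big)\Big),\qquad
Q_i^2=\sum_j[K_{ij}]\,\widehat w_j^{\,2}.
\]
By H\"older's inequality, the martingale inequalities in the conjugate exponent,
and duality,
\[
\|\E(Z_i\mid\omega_i)\|_q\le C_q\|Q_i+\nu_iR_i(w)^{1/2}\|_q .
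\]
Finally $Q_i$ is controlled, since Jensen's inequality and symmetry give
\[
\sum_iQ_i^q\le\sum_{i,j}[K_{ij}]\nu_i^{q-2}\widehat w_j^{\,q}
\le\sum_{i,j}[K_{ij}]\big(\nu_i^{2q-2}+\widehat w_j^{\,2q-2}\big)
\le\sum_i\big(2\nu_i^{2q}+\widehat w_i^{\,2q}\big).
\]
\end{proof}

\subsection{Small exponential tilts}
A tilted network is in general not a network, but it is a mixture of networks.
The proof of the next lemma uses approximate conservation of variance along a
localization scheme, as in Chen and Eldan \cite{ce}. It is also related to the
field dynamics of \cite{cfyz} and the trickle-down argument of \cite{akv}.

\begin{lemma}\label{tilt}
Let $g$ be a path family with values in $[0,1/8]$. Draw the coins from the law
$\mathbb Q\propto e^{\sum_ig_i}\Prob$ and, given the coins, put each $i$ in $S$
independently with probability $1-e^{-g_i}$. Given $(S,\omega_S)$, the coins have
law $\Prob(\cdot\mid\omega_S)$, and every function $F$ of the coins satisfies
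\[
\Var_{\mathbb Q}(F)\le2\,\E_{\mathbb Q}\Var(F\mid S,\omega_S).
\]
\end{lemma}

\begin{proof}
The joint law is proportional to $\Prob\cdot\prod_{i\in S}(e^{g_i}-1)$, which
gives the first claim. For the second we may take $F$ real. Let
$\mathbb Q_r\propto e^{r\sum_ig_i}\Prob$. For $t\in[0,1]$ let $\mathcal C_t$
consist of the laws obtained from $\mathbb Q_r$, $0\le r\le t$, by conditioning
on the paths of any set of particles. Let $\kappa(t)$ be the least constant such
that
\[
\Var\Big(\sum_iF_i\Big)\le\kappa(t)\sum_i\Var(F_i)
\]
for all path families and all laws in $\mathcal C_t$. Lemma \ref{basic} gives
$\kappa(0)\le2$. Changing $r$ to $r'$ changes densities, hence variances, by a
factor of at most $e^{n|r-r'|}$, so $\kappa$ is continuous. Taking
$F_i=\E(F\mid\omega_i)$ and applying Cauchy--Schwarz to $\Cov(F,\sum_iF_i)$ shows
that, under laws in $\mathcal C_t$,
\begin{equation}\label{dual}
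\sum_i\Var\big(\E(F\mid\omega_i)\big)\le\kappa(t)\Var(F).
\end{equation}

Start from a law in $\mathcal C_t$ with parameter $r$. Given the coins, attach
independent exponential clocks of rates $g_i$ to the particles, and reveal
$\omega_i$ when clock $i$ rings. Let $\mathcal H_u$ be the information at time
$u\le r$. The conditional law given $\mathcal H_u$ is $\mathbb Q_{r-u}$
conditioned on the known paths, so it belongs to $\mathcal C_t$. The bounded
martingale $\E(F\mid\mathcal H_u)$ has finite variation, so its quadratic
variation is the sum of its squared jumps. Hence
$V(u)=\E\Var(F\mid\mathcal H_u)$ satisfies
\[
-V'(u)=\sum_i\E\Big(g_i\big(\E(F\mid\mathcal H_u,\omega_i)
-\E(F\mid\mathcal H_u)\big)^2\Big)\le\frac{\kappa(t)}8V(u)
\]
by \eqref{dual}, and $V(0)\le e^{\kappa(t)/8}V(r)$.

At time $r$ the conditional law is a network. For $F=\sum_iF_i$, Lemma
\ref{basic}(iii) therefore gives $V(r)\le2\sum_i\Var(F_i)$. Thus
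$\kappa(t)\le2e^{\kappa(t)/8}$. This excludes the value $4$, so $\kappa(1)<4$ by
continuity. Starting from $\mathbb Q_1$, we conclude that $V(0)\le e^{1/2}V(1)$
for every $F$.
\end{proof}

Keep the notation $\zeta,X,K,b$. A superscript $(s)$ refers to the tilted law
$\Prob^{(s)}\propto e^{sX}\Prob$. Define
\[
B(u,w)=\sum_{i,j}K_{ij}u_iw_j .
\]

\begin{lemma}\label{bilinear}
Suppose that $0\le s\le1$, $|s\zeta_i|\le1/16$ and $|\zeta_i|\le b_i$ for all $i$.
If $u$ is a path family with $|u_i|\le b_i$ and $w$ is admissible, then
\[
|\E^{(s)}B(u,w)|+\Var^{(s)}B(u,w)+\Var^{(s)}X
\le C\mathcal E,\qquad \mathcal E=\sum_i\E^{(s)}(b_i^2+b_i^N).
\]
\end{lemma}

\begin{proof}
Use Lemma \ref{tilt} with $g_i=s\zeta_i+1/16$. Together with Lemma
\ref{basic}(iii), it gives $\Var^{(s)}X\le4\mathcal E$. Together with Lemma
\ref{basic}(iv) for $U_{ij}=K_{ij}(u_iw_j+u_jw_i)$, it gives
\[
\Var^{(s)}B(u,w)\le C\,\E^{(s)}\big(\Gamma(u)+\Gamma(w)\big).
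\]
Also $|B(u,w)|\le\sum_ib_i^2+\Gamma(w)$. So it suffices to show that
$\E^{(s)}\Gamma(w)\le C\mathcal E$ for every admissible $w$.

Given $(S,\omega_S)$, the set of steps with $A_k\cap S=\emptyset$ is known, and
their coins keep their original laws. In this conditioned network,
\[
\zeta_i^S=\sum_k\one(A_k\cap S=\emptyset)\,d_k\zeta_i
\]
is a mean zero path family whose martingale differences are the displayed terms.
Its array is $K_{ij}^S=K_{ij}\one(i,j\notin S)$. The family
$w_j'=e^{s\zeta_j}w_j$ is admissible for $3b$. Let $\Gamma^S$ be formed from
$K^S$, $w'$ and $3b$. Applying Lemma \ref{rows} conditionally and averaging gives
$\E^{(s)}\Gamma^S\le C\mathcal E$.

If instead we condition on the coins, then $K_{ij}^Sw_j'$ has mean
$e^{-g_i-1/16}K_{ij}w_j$, and $(K^S_{ij})^2$ has mean $e^{-g_i-g_j}K_{ij}^2$. By
Jensen's inequality, $\Gamma(w)$ is at most $C$ times the conditional mean of
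$\Gamma^S$.
\end{proof}

\subsection{A substitute for the zero bias identity}
\begin{proposition}\label{key}
There are absolute constants $\eta,\lambda_0>0$ such that for each
$0<\lambda\le\lambda_0$ one can write $Y-\mu=X+X'$ with
\begin{equation}\label{rem}
\log\E e^{\pm\eta X'}\le C\lambda^3\sigma^2
\end{equation}
and, for all $0\le s\le\lambda$,
\begin{gather}
\E^{(s)}X=s\sigma^2(1+O(\lambda)),\qquad
\log\E e^{sX}=\tfrac12s^2\sigma^2(1+O(\lambda)),\label{mean}\\
\sup_x\big|\Prob^{(s)}(X-\E^{(s)}X\le x\sigma)-\Phi(x)\big|
\le C(\lambda+1/\sigma).\label{tiltbe}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Truncation.} Take $\xi$ from Lemma \ref{decomp} and put
\[
\beta_i(k)=\max_{l\le k}|\E_l\xi_i|+\Big(\sum_{l\le k}(d_l\xi_i)^2\Big)^{1/2},
\qquad\beta_i=\beta_i(m).
\]
This increasing process has jumps of at most $4$. By Doob's inequality,
$\E\beta_i^2\le9\E\xi_i^2$, and the increase after any stopping time has
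conditional second moment at most $27$. As in the John--Nirenberg inequality, it
follows that $\Prob(\beta_i>t+15)\le\frac14\Prob(\beta_i>t)$ for $t\geq 0$.
Starting from $\Prob(\beta_i>1)\le9\E\xi_i^2$, we obtain an absolute $\eta>0$
with
\begin{equation}\label{jn}
\sum_i\E\big(\beta_i^2e^{8\eta\beta_i}\big)\le C\sigma^2 .
\end{equation}

Let $L=\lambda^{-1/N}$. Let $\zeta_i$ be the value of $\E_k\xi_i$ at the first $k$
with $\beta_i(k)>L$, or $\xi_i$ if there is none. Put $X=\sum_i\zeta_i$ and
$X'=\sum_i(\xi_i-\zeta_i)$. Both are sums of mean zero path families, and
$|\xi_i-\zeta_i|\le2\beta_i\one(\beta_i>L)$. By Lemma \ref{basic}(iii) and
\eqref{jn}, both $\log\E e^{\pm\eta X'}$ and $\Var(X')$ are at most
$Ce^{-4\eta L}\sigma^2\le C\lambda^3\sigma^2$. This proves \eqref{rem}, and shows
that $\Var(X)=\sigma^2(1+O(\lambda))$.

Let $\bar\beta_i=\min(\beta_i,L+4)$, which dominates $|\zeta_i|$ and
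$[\zeta_i]^{1/2}$, and let $b_i=2(\bar\beta_i+\bar\beta_i^2)$. Choose $\lambda_0$
so small that $\lambda(L+4)\le1/16$. The variables $F_i=b_i^2+b_i^N$ satisfy
$\lambda^2F_i\le C$ and $\sum_i\E F_i\le C\sigma^2$. For $0\le s\le\lambda$,
Jensen's inequality, the bound $\E e^{sX}\ge1$ and Lemma \ref{basic}(iii) give
\[
\lambda^2\sum_i\E^{(s)}F_i\le\log\E e^{sX+\lambda^2\sum_iF_i}
\le\frac12\sum_i\log\E e^{2s\zeta_i+2\lambda^2F_i}\le C\lambda^2\sigma^2 .
\]
So Lemma \ref{bilinear} applies with $\mathcal E\le C\sigma^2$.

\emph{The identity.} By Lemma \ref{basic}(i), $K_{ij}$ is orthogonal to every
function of the paths other than $\omega_i$ and $\omega_j$. Since
$X=\sum_{i<j}K_{ij}$, for all complex $z$ we have
\begin{equation}\label{stein}
\E\big(Xe^{zX}\big)=\E\big(T(z)e^{zX}\big),\qquad
T(z)=\sum_{i<j}K_{ij}\big(1-e^{-z(\zeta_i+\zeta_j)}\big).
\end{equation}
This is a Stein coupling identity in the sense of \cite{cr}. It takes the place
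of the relation $\E(Xe^{zX})=\Var(X)\,z\,\E e^{zX^*}$ used in \cite{gi}. We have
$T(0)=0$, $\E T'(0)=\Var(X)$, and
\begin{align*}
T'(z)&=B(\zeta e^{-z\zeta},e^{-z\zeta}),\\
T''(z)&=-B(\zeta^2e^{-z\zeta},e^{-z\zeta})
-B(\zeta e^{-z\zeta},\zeta e^{-z\zeta}).
\end{align*}
For $0\le\operatorname{Re}z\le\lambda$ and $|\operatorname{Im}z|\le1$, Lemma
\ref{bilinear} shows that $T'(z)$ and $T''(z)$ have mean $O(\sigma^2)$ and
standard deviation $O(\sigma)$ under every $\Prob^{(s)}$, $0\le s\le\lambda$. In
particular
\[
\frac d{ds}\E^{(s)}T'(0)=\Cov^{(s)}(T'(0),X)=O(\sigma^2).
\]
With the bound on the mean of $T''$, this gives
$\E^{(s)}T'(r)=\sigma^2(1+O(\lambda))$ for $r,s\in[0,\lambda]$. Now \eqref{stein}
yields $\E^{(s)}X=\E^{(s)}T(s)=s\sigma^2(1+O(\lambda))$. Integrating in $s$
completes \eqref{mean}.

\emph{Normal approximation.} We use Tikhomirov's method \cite{tik}, treating the
first order errors by Stein's equation to avoid a logarithm. Fix $s$ and put
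\[
\varepsilon=\lambda+1/\sigma,\qquad W=(X-\E^{(s)}X)/\sigma,\qquad
f(t)=\E^{(s)}e^{\ii tW}.
\]
The variables $D_0=(T(s)-\E^{(s)}T(s))/\sigma$ and $D_1=T'(s)/\sigma^2-1$ have
norms $O(\varepsilon)$ in $L^2(\Prob^{(s)})$. For $0\le t\le\sigma$, take
$z=s+\ii t/\sigma$ in \eqref{stein} and expand $T$ about $s$. After division by
$\sigma$, the second order remainder has mean $O(t^2/\sigma)$ and standard
deviation $O(t^2/\sigma^2)$. Therefore
\begin{equation}\label{ode}
f'(t)+tf(t)=\E^{(s)}\big((\ii D_0-tD_1)e^{\ii tW}\big)+\varrho(t),\qquad
|\varrho(t)|\le C_0\varepsilon t^2(|f(t)|+\varepsilon),
\end{equation}
with $C_0\ge1$ absolute. Let $t_0=1/(2C_0\varepsilon)\le\sigma$. On $[0,t_0]$ we
get $|f|'\le-t|f|/2+C\varepsilon(1+t)$ almost everywhere, and hence
$|f(t)|\le e^{-t^2/4}+C\varepsilon$. Solving \eqref{ode} gives
$f(t)=e^{-t^2/2}+f_1(t)+f_2(t)$, where
\begin{align*}
f_1(t)&=\int_0^te^{(r^2-t^2)/2}\,\E^{(s)}\big((\ii D_0-rD_1)e^{\ii rW}\big)\,dr,\\
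|f_2(t)|&\le\int_0^te^{(r^2-t^2)/2}|\varrho(r)|\,dr
\le C\varepsilon t^3e^{-t^2/4}+C\varepsilon^2t\qquad(0\le t\le t_0).
\end{align*}
In particular $\int_0^{t_0}|f_2(t)|\,dt/t\le C\varepsilon$.

For bounded continuous $h$, let $\psi_h$ be the bounded solution of
$\psi'(w)-w\psi(w)=h(w)-\int h\,d\Phi$. Then
$\|\psi_h\|_\infty,\|\psi_h'\|_\infty\le4\|h\|_\infty$ \cite[Lemma 2.4]{cgs}. By
the integral formula for $\psi_h$, the functional
\[
h\mapsto-\E^{(s)}\big(D_0\psi_h(W)+D_1\psi_h'(W)\big)
\]
is given by a signed measure, of total variation $O(\varepsilon)$. Its Fourier
transform is $f_1$, because $h(w)=e^{\ii tw}$ has
$\psi_h(w)=-\ii\int_0^te^{(r^2-t^2)/2+\ii rw}dr$.

Let $F$ be the distribution function of $W$ under $\Prob^{(s)}$, and let $k_0$ be
the Fej\'er density with Fourier transform $(1-|t|/t_0)_+$. Use the total
variation bound for the part corresponding to $f_1$, and Fourier inversion for
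the part corresponding to $f_2$. This gives
$\|(F-\Phi)*k_0\|_\infty\le C\varepsilon$. The smoothing inequality
\cite[XVI.3, Lemma 1]{fel},
\[
\|F-\Phi\|_\infty\le2\|(F-\Phi)*k_0\|_\infty+C/t_0,
\]
now proves \eqref{tiltbe}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Part (a). Let $0<s\le s_0=\min(\eta,\lambda_0)/2$. Apply Proposition \ref{key}
with $\lambda=2s$, and H\"older's inequality with $\alpha=s/\eta\le1/2$:
\[
\log\E e^{s(Y-\mu)}\le(1-\alpha)\log\E e^{sX/(1-\alpha)}
+\alpha\log\E e^{\eta X'}\le\tfrac12s^2\sigma^2(1+Cs).
\]
For $s\ge s_0$ use Lemma \ref{crude}. Together these give
$\log\E e^{s(Y-\mu)}\le\frac12s^2\sigma^2e^{Cs}$ for all $s\ge0$. By Jensen's
inequality,
\[
e^u-1-u=u^2\int_0^1(1-r)e^{ru}\,dr\ge\tfrac12u^2e^{u/3},
\]
so \eqref{mgf} holds with $\bar c=3C$. Markov's inequality at
$s=\bar c^{-1}\log(1+\bar ct/\sigma^2)$, followed by $H(u)\ge u^2/(2+2u/3)$,
gives \eqref{bennett}.

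Part (b). Let $1\le x\le\delta\sigma$, where $\delta$ is a small absolute
constant, and apply Proposition \ref{key} with $\lambda=2x/\sigma$. By
\eqref{rem}, $\E\cosh(\eta X')-1\le C\lambda x^2e^{Cx^2}$. Markov's inequality
gives an absolute $C_1$, not depending on $\delta$, with
\begin{equation}\label{small}
\Prob(|X'|>C_1x^2)\le\lambda e^{-4x^2}.
\end{equation}
Taking $x=1$, and $s=0$ in \eqref{tiltbe}, proves \eqref{be} when
$\sigma\ge1/\delta$. For smaller $\sigma$ it is trivial. In turn, \eqref{be}
implies \eqref{cramer} for $0\le x\le1$, after enlarging the constant.

For general $1\le x\le\delta\sigma$ put $\Delta=x^3/\sigma$, and let $t$ be either
of $x\sigma\pm C_1x^2$. By \eqref{mean} and continuity, if $\delta$ is small there
is $y=x+O(x^2/\sigma)$ in $[x/2,2x]$ such that $\E^{(s)}X=t$ for $s=y/\sigma$.
With $W=(X-t)/\sigma$, \eqref{mean} gives
\[
\Prob(X\ge t)=e^{-y^2/2+O(\Delta)}\,\E^{(s)}\big(e^{-yW}\one(W\ge0)\big).
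\]
The function $e^{-yw}\one(w\ge0)$ has total variation $2$. By \eqref{tiltbe}, the
last expectation therefore differs by $O(\lambda)$ from $e^{y^2/2}(1-\Phi(y))$,
which is of order $1/x$. Their ratio is thus within $C_2x^2/\sigma$ of $1$, with
$C_2$ absolute.

If $C_2x^2/\sigma\le1/2$, the ratio is $e^{O(\Delta)}$. Otherwise $x=O(\Delta)$.
The expectation is then at most $1$ and at least
$e^{-y}\Prob^{(s)}(0\le W\le1)\ge e^{-2x}/4$, so again the ratio is
$e^{O(\Delta)}$. In both cases
\[
\Prob(X\ge t)=(1-\Phi(y))e^{O(\Delta)}=(1-\Phi(x))e^{O(\Delta)}.
\]
Since $1-\Phi(x)\ge e^{-2x^2}$ and $\Delta\le\delta x^2$, this is at least
$e^{-4x^2}$ for small $\delta$. By \eqref{small},
\[
(1-\lambda)\Prob(X\ge x\sigma+C_1x^2)\le\Prob(Y-\mu\ge x\sigma)
\le(1+\lambda)\Prob(X\ge x\sigma-C_1x^2).
\]
As $\lambda\le\min(2\Delta,1/2)$, this proves \eqref{cramer}. \hfill$\Box$

\end{document}
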